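\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,dsfont}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\e}{{\mathbb{E}}}
\newcommand{\p}{{\mathbb{P}}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{Structured Estimators: A Short Proof of the Erlang Freshness Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that queries a Markov source can often improve its binary freshness by discarding a sample that has grown old. The Erlang estimator does so when an Erlang timer expires. Liyanaarachchi, Ulukus and Akar found its freshness for a finite irreducible continuous time Markov chain under Poisson queries with instantaneous replies, by solving the balance equations of a three-dimensional chain. Here, we give a short proof of the same formula with no equations to solve. We merge the queries and the ticks of the timer into one Poisson process and count backward to the last query. The count is geometric, and conditioning on it gives the formula term by term. Their other freshness results follow from the same argument in a few lines each.
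\end{abstract}

\section{Introduction}
A remote monitor sees its source only at sampling instants and has to rely on an estimate in between. The age of information (AoI) measures how old the last sample is \cite{yates}, and the age of incorrect information measures how long the estimate has been wrong \cite{maatouk}. Binary freshness measures how often the estimate is right. For a source $X(t)$ with estimate $\hat{X}(t)$, its average is
\begin{align}
    \e[\Delta]=\limsup_{t_0\to\infty}\frac{1}{t_0}\int_{0}^{t_0}\p\big(X(t)=\hat{X}(t)\big)\,dt. \label{eqn:def}
\end{align}

The usual choice of $\hat{X}(t)$ is the martingale estimator, which displays the last sample however old it is. Liyanaarachchi, Ulukus and Akar \cite{source} proposed structured estimators, which fall back on the most probable state of the source when a timer expires. Their main theorem \cite[Theorem~2]{source} gives the freshness under an Erlang timer as a sum of traces of matrix powers. Their formulas for exponential and deterministic timers are a special case and a limit of it.

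In this work, we prove that theorem for every finite irreducible continuous time Markov chain (CTMC), reversible or not, under Poisson queries with instantaneous replies. The proof rests on one observation. Seen backward from the present, queries and timer ticks are separated by independent exponential gaps of a common rate, and the gaps are independent of which events are queries. Hence, if the last query is $k$ events back, the source has since made $k$ steps of one fixed stochastic matrix. This gives the $k$th term of the formula. We also recover the remaining theorems and corollaries of \cite{source}, whose numbering we keep. The results are due to \cite{source}, and our contribution is the proof.

\section{Related Work}
The work in \cite{akar} finds the freshness of the martingale estimator from the balance equations of the pair $(X(t),\hat{X}(t))$. The work in \cite{source} adds the phase of the timer as a third coordinate. For a source with $S$ states and a timer with $\Gamma$ phases, this gives a chain with $S^2(\Gamma-1)+S$ states. Its four families of balance equations are rewritten as a matrix recursion and solved, and the last phase is then simplified by an eigenvector argument.

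The closest in method to our work are the sequels \cite{journal,multistage}. They express the freshness of a general estimator through the expected fresh time between two queries, and write that time as an integral of transition probabilities \cite[Theorems~4 and~5]{journal}. As noted in \cite{journal}, this technique also covers the Erlang estimator. To reach the Erlang formula that way, one proves the reduction to a single cycle, averages the integral over the timer, expands the Erlang tail, and evaluates a matrix gamma integral for each phase. Our proof needs neither a joint chain nor a reduction to cycles, and it never uses the Erlang density or tail. The only integral it evaluates is the mean transition matrix over one exponential gap.

The tools we use are classical. Relating the accuracy of a displayed CTMC state to its AoI is the approach of Inoue and Takine \cite{inoue}. Driving a chain by one Poisson clock, some of whose events have no effect, is Jensen's uniformization \cite{jensen}, which we apply to the timer only. Treating an Erlang horizon one exponential stage at a time is familiar from option pricing \cite{carr} and ruin theory \cite{asmussen}.

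\section{Preliminaries}
Throughout, $X(t)$ is an irreducible CTMC on $\{1,\dots,S\}$ with an arbitrary initial distribution. We write $Q=\{q_{ij}\}$ for its generator, $P(s)=e^{Qs}$ for its transition matrix, $\bm{\pi}$ for its stationary distribution, and $\Pi=\mathrm{diag}(\bm{\pi})$. The function
\begin{align}
    r(s)=\sum_{i=1}^S\pi_iP_{ii}(s)=\tr\left(P(s)\Pi\right)
\end{align}
is the stationary probability that a sample of age $s$ is correct. We use the following two textbook facts.
\begin{itemize}
    \item \emph{Convergence} \cite{norris}: $\p(X(t)=i)\to\pi_i$ as $t\to\infty$, for every $i$ and every initial distribution.
    \item \emph{Merging} \cite{kingman}: Take two independent Poisson processes on $\mathbb{R}$ with rates $\mu>0$ and $\nu\geq0$, and read their points backward from a fixed time $t$. The successive gaps, the first measured from $t$, are i.i.d.\ exponential with rate $\mu+\nu$. Each point belongs to the first process with probability $\mu/(\mu+\nu)$, independently of the other points and of all the gaps.
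\end{itemize}

The rest of this section is not needed for the main theorem.

\begin{lemma}\label{lem:T}
    Suppose that $\pi_{i^*}>\pi_j$ for all $j\neq i^*$. Then there is a finite $\tau^*\geq0$ such that $P_{ii^*}(s)>P_{ij}(s)$ for all $s>\tau^*$, all $i$ and all $j\neq i^*$.
\end{lemma}

Lemma~\ref{lem:T} is proved in Appendix~\ref{appen:lem}.

\begin{definition}
    We call $X(t)$ time reversible if $\Pi Q$ is symmetric.
\end{definition}

In that case, $\Pi^{\frac12}Q\Pi^{-\frac12}$ is symmetric and has orthonormal eigenvectors $\bm{u}_i=(u_{i1},\dots,u_{iS})^T$ with eigenvalues $-d_i\leq0$. Conjugation by a diagonal matrix preserves diagonal entries, so $P_{jj}(s)=\sum_iu_{ij}^2e^{-d_is}$. Therefore,
\begin{align}
    r(s)=\sum_{i=1}^Sa_ie^{-d_is},\qquad a_i=\sum_{j=1}^S\pi_ju_{ij}^2. \label{eqn:spec}
\end{align}

\section{Structured Estimators}\label{sec:sys}
We now recall the model and the estimators of \cite{source}. Queries form a Poisson process of rate $\mu>0$, and each query reveals the current state of the source at once. The queries and the timers are independent of the source. Let $G(t)$ be the time of the last query up to $t$. The estimate before the first query is arbitrary.

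Fix a fallback state $i^*$. In \cite{source}, it is the unique maximizer of $\pi_i$. We need this assumption only in Lemma~\ref{lem:T} and Theorem~\ref{thrm:compare}.

\subsection{Martingale Estimator}
This estimator has no timer, and $\hat{X}_M(t)=X(G(t))$.

\subsection{Exponential Estimator}
Each query starts a new exponential timer of rate $\lambda$. The estimate $\hat{X}_{e,\lambda}(t)$ is $X(G(t))$ while the latest timer is running, and $i^*$ after it has expired.

\subsection{Erlang Estimator}
The timer has a phase $Y(t)\in\{1,\dots,\Gamma\}$. Each query sets the phase to $1$, and a phase below $\Gamma$ increases by one at rate $\lambda\Gamma$. The estimate is
\begin{align}
    \hat{X}_{\Gamma,\lambda}(t)=\begin{cases}
        X(G(t)),& \text{if}~Y(t)<\Gamma,\\
        i^*,&\text{if}~Y(t)=\Gamma.
    \end{cases}
\end{align}
Equivalently, the phase advances at the \emph{ticks} of an independent Poisson process of rate $\lambda\Gamma$, and ticks that occur in phase $\Gamma$ are ignored. With $\Gamma=2$ and $\lambda/2$ in place of $\lambda$, the timer is a single stage of rate $\lambda$, and we get the exponential estimator.

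\subsection{$\tau$-MAP Estimator}
The timer has a fixed length $\tau\geq0$. That is, $\hat{X}_\tau(t)$ is $X(G(t))$ if $t-G(t)\leq\tau$, and $i^*$ otherwise.

\section{Main Results}
We write $\e[\Delta_M]$, $\e[\Delta_{e,\lambda}]$, $\e[\Delta_{\Gamma,\lambda}]$ and $\e[\Delta_\tau]$ for the value of \eqref{eqn:def} under the four estimators. All statements refer to the model of Section~\ref{sec:sys}, with the convention $0^0=1$.

\begin{theorem}\label{thrm:exp}
    Let $\lambda\geq0$ and $\tilde{Q}_0=\left((\mu+\lambda)I-Q^T\right)^{-1}$. Then,
    \begin{align}
        \e[\Delta_{e,\lambda}]=\mu\tr\big(\tilde{Q}_0\Pi\big)+\frac{\lambda}{\mu+\lambda}\pi_{i^*}.
    \end{align}
\end{theorem}

For $\lambda=0$, this is the martingale formula of \cite{akar}. Theorem~\ref{thrm:exp} follows by taking $\Gamma=2$ and replacing $\lambda$ with $\lambda/2$ in the main theorem, which we state next.

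\begin{theorem}\label{thrm:erlang}
    Let $\Gamma\geq1$ be an integer, let $\lambda\geq0$, and let $\tilde{Q}=\left((\mu+\lambda\Gamma)I-Q^T\right)^{-1}$. Then,
    \begin{align}
        \e[\Delta_{\Gamma,\lambda}]={}&\mu\sum_{k=1}^{\Gamma-1}(\lambda\Gamma)^{k-1}\tr\big(\tilde{Q}^k\Pi\big)\nonumber\\
        &+\left(\frac{\lambda\Gamma}{\mu+\lambda\Gamma}\right)^{\Gamma-1}\pi_{i^*}. \label{eqn:erlang}
    \end{align}
\end{theorem}

The whole proof is in Appendix~\ref{appen:erlang}. To see the idea, put $\rho=\lambda\Gamma/(\mu+\lambda\Gamma)$ and $K=(\mu+\lambda\Gamma)\tilde{Q}^T$, so that \eqref{eqn:erlang} reads
\begin{align}
    \e[\Delta_{\Gamma,\lambda}]=\sum_{k=1}^{\Gamma-1}(1-\rho)\rho^{k-1}\tr\big(K^k\Pi\big)+\rho^{\Gamma-1}\pi_{i^*}. \label{eqn:mixture}
\end{align}
Here, $\rho$ is the probability that an event is a tick, and $K$ is the transition matrix of the source across one gap. With probability $(1-\rho)\rho^{k-1}$, the last query is $k$ events back, and in the long run its sample is then correct with probability $\tr(K^k\Pi)$. With probability $\rho^{\Gamma-1}$, the last $\Gamma-1$ events are all ticks, and the monitor displays $i^*$.

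For time reversible sources, the traces can be made explicit.

\begin{corollary}\label{cor:erlang}
    For a time reversible source, with $a_i$ and $d_i$ as in \eqref{eqn:spec},
    \begin{align}
        \e[\Delta_{\Gamma,\lambda}]={}&\sum_{i=1}^S\frac{a_i\mu}{d_i+\mu}\left(1-\left(\frac{\lambda\Gamma}{d_i+\mu+\lambda\Gamma}\right)^{\Gamma-1}\right)\nonumber\\
        &+\rho^{\Gamma-1}\pi_{i^*}.
    \end{align}
\end{corollary}

Corollary~\ref{cor:erlang} is proved in Appendix~\ref{appen:cor}. Taking $\Gamma=2$ and replacing $\lambda$ with $\lambda/2$ once more gives the following.

\begin{corollary}
    For a time reversible source,
    \begin{align}
        \e[\Delta_{e,\lambda}]=\sum_{i=1}^S\frac{a_i\mu}{d_i+\mu+\lambda}+\frac{\lambda}{\mu+\lambda}\pi_{i^*}.
    \end{align}
\end{corollary}

The last two results concern the $\tau$-MAP estimator. Appendix~\ref{appen:tau} derives both directly, without letting $\Gamma\to\infty$.

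\begin{corollary}\label{cor:tau}
    For a time reversible source,
    \begin{align}
        \e[\Delta_\tau]=\sum_{i=1}^S\frac{a_i\mu}{d_i+\mu}\big(1-e^{-(d_i+\mu)\tau}\big)+e^{-\mu\tau}\pi_{i^*}.
    \end{align}
\end{corollary}

\begin{theorem}\label{thrm:compare}
    If $i^*$ is the unique maximizer of $\pi_i$, then $\e[\Delta_M]\leq\e[\Delta_{\tau^*}]$ for every $\tau^*$ as in Lemma~\ref{lem:T}.
\end{theorem}

\section{Numerical Results}
We illustrate \eqref{eqn:mixture} on a non-reversible source that can be worked out by hand. Consider the cycle $1\to2\to3\to1$ with $q_{12}=q_{23}=2$ and $q_{31}=1$, for which $\bm{\pi}=(\frac14,\frac14,\frac12)^T$ and $i^*=3$. Let $\mu=\lambda\Gamma=1$. Then $\rho=\frac12$ and
\begin{align}
    K=2(2I-Q)^{-1}=\frac{1}{11}\begin{pmatrix}6&3&2\\1&6&4\\2&1&8\end{pmatrix}.
\end{align}
This gives $\tr(K\Pi)=\frac{7}{11}$ and $\tr(K^2\Pi)=\frac{115}{242}$. Since $\pi_{i^*}=\frac12$ lies between these values, a sample taken one event back is a better guess than $i^*$, while a sample taken two events back is a worse one. Accordingly, the freshness is $\frac{25}{44}\approx0.568$ for $\Gamma=2$ and drops to $\frac{68}{121}\approx0.562$ for $\Gamma=3$. The martingale estimator achieves $\frac{15}{28}\approx0.536$.

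\section{Conclusion}
For a finite irreducible CTMC under Poisson queries, we showed that the Erlang freshness formula of \cite{source} is the law of total probability, applied to the number of events back to the last query. The argument relies on the queries and ticks being independent of the source. It therefore does not cover the state-dependent query rates treated in \cite{journal,multistage}, and it would be interesting to find an equally direct derivation for them.

\appendices
\section{Proof of Lemma \ref{lem:T}}\label{appen:lem}
Each of the finitely many differences $P_{ii^*}(s)-P_{ij}(s)$ with $j\neq i^*$ tends to $\pi_{i^*}-\pi_j>0$. Hence, all of them are positive for large $s$.

\section{Proof of Theorem \ref{thrm:erlang}}\label{appen:erlang}
Put $\nu=\lambda\Gamma$ and $c=\mu+\nu$. Extend the query and tick processes to negative times, where the monitor ignores them.

\emph{Step 1: Count backward.} Read the queries and ticks backward from time $t$. Let $W_1,W_2,\dots$ be the gaps, and let the $N$th event be the first query that we meet. By merging, the gaps are i.i.d.\ exponential with rate $c$ and independent of $N$, and
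\begin{align}
    \p(N=k)=\frac{\mu\nu^{k-1}}{c^k},\qquad \p(N\geq\Gamma)=\left(\frac{\nu}{c}\right)^{\Gamma-1}. \label{eqn:geom}
\end{align}
That query has age $A=W_1+\dots+W_N$ and has been followed by $N-1$ ticks. Thus, provided $A\leq t$, the estimate is $X(t-A)$ if $N<\Gamma$, and $i^*$ otherwise.

\emph{Step 2: Average over the source.} The pair $(N,A)$ is independent of the source, and its law does not depend on $t$. As $t\to\infty$, we have $\p(A>t)\to0$, $\p(X(t)=i^*)\to\pi_{i^*}$ and, for each fixed $s\geq0$,
\begin{align}
    \p\big(X(t)=X(t-s)\big)&=\sum_i\p\big(X(t-s)=i\big)P_{ii}(s)\nonumber\\
    &\to r(s).
\end{align}
Conditioning on $(N,A)$ and using bounded convergence, we see that $\p(X(t)=\hat{X}_{\Gamma,\lambda}(t))$, and hence its time average \eqref{eqn:def}, converges to
\begin{align}
    \e\big[r(A)\mathds{1}\{N<\Gamma\}\big]+\p(N\geq\Gamma)\,\pi_{i^*}. \label{eqn:limit}
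\end{align}

\emph{Step 3: Multiply over the gaps.} The function $e^{-cs}P(s)$ goes from $I$ to $0$ with derivative $-(cI-Q)e^{-cs}P(s)$. Hence, $(cI-Q)\int_0^\infty e^{-cs}P(s)\,ds=I$. Thus, $\tilde{Q}$ exists and $\e[P(W_1)]=c\tilde{Q}^T$. Given $N=k$, the matrix $P(A)=P(W_1)\cdots P(W_k)$ is a product of $k$ independent factors with this mean, so
\begin{align}
    \e[r(A)\mid N=k]=\tr\big((c\tilde{Q}^T)^k\Pi\big)=c^k\tr\big(\tilde{Q}^k\Pi\big), \label{eqn:power}
\end{align}
where the last equality holds because $\Pi$ is diagonal. Substituting \eqref{eqn:geom} and \eqref{eqn:power} into \eqref{eqn:limit} gives \eqref{eqn:erlang}.

\section{Proof of Corollary \ref{cor:erlang}}\label{appen:cor}
With the notation of Appendix~\ref{appen:erlang}, we have $\e[e^{-dW_1}]=c/(c+d)$ for $d\geq0$. Hence, by \eqref{eqn:geom},
\begin{align}
    \e\big[e^{-dA}\mathds{1}\{N<\Gamma\}\big]&=\sum_{k=1}^{\Gamma-1}\frac{\mu\nu^{k-1}}{(c+d)^k}\nonumber\\
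    &=\frac{\mu}{d+\mu}\left(1-\Big(\frac{\nu}{c+d}\Big)^{\Gamma-1}\right).
\end{align}
It remains to insert \eqref{eqn:spec} into \eqref{eqn:limit}.

\section{Proofs of Corollary \ref{cor:tau} and Theorem \ref{thrm:compare}}\label{appen:tau}
The age $A$ of the last query is exponential with rate $\mu$. Step~2 of Appendix~\ref{appen:erlang} applies unchanged when the condition $N<\Gamma$ for displaying the sample is replaced by $A\leq\tau$. It gives
\begin{align}
    \e[\Delta_\tau]=\int_0^\tau\mu e^{-\mu s}r(s)\,ds+e^{-\mu\tau}\pi_{i^*}, \label{eqn:tau}
\end{align}
in agreement with \cite[Theorems~4 and~5]{journal}. The same step with $\tau=\infty$ gives $\e[\Delta_M]=\int_0^\infty\mu e^{-\mu s}r(s)\,ds$. Inserting \eqref{eqn:spec} into \eqref{eqn:tau} proves Corollary~\ref{cor:tau}.

For $s>\tau^*$, Lemma~\ref{lem:T} and the stationarity of $\bm{\pi}$ give $r(s)\leq\sum_i\pi_iP_{ii^*}(s)=\pi_{i^*}$. Therefore,
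\begin{align}
    \e[\Delta_{\tau^*}]-\e[\Delta_M]=\int_{\tau^*}^\infty\mu e^{-\mu s}\big(\pi_{i^*}-r(s)\big)\,ds\geq0,
\end{align}
which proves Theorem~\ref{thrm:compare}. The comparison of $P_{ii}(s)$ with $P_{ii^*}(s)$ is the one used in \cite{source}.

\begin{thebibliography}{12}

\bibitem{yates}
R.~D. Yates, Y.~Sun, D.~R. Brown, S.~K. Kaul, E.~Modiano, and S.~Ulukus.
Age of information: An introduction and survey.
\emph{IEEE Journal on Selected Areas in Communications}, 39(5):1183--1210, May 2021.

\bibitem{maatouk}
A.~Maatouk, S.~Kriouile, M.~Assaad, and A.~Ephremides.
The age of incorrect information: A new performance metric for status updates.
\emph{IEEE/ACM Transactions on Networking}, 28(5):2215--2228, October 2020.

\bibitem{source}
S.~Liyanaarachchi, S.~Ulukus, and N.~Akar.
Structured estimators: A new perspective on information freshness.
In \emph{IEEE ITW}, September 2025. Also arXiv:2505.02813.

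\bibitem{akar}
N.~Akar and S.~Ulukus.
Query-based sampling of heterogeneous CTMCs: Modeling and optimization with binary freshness.
\emph{IEEE Transactions on Communications}, 72(12):7705--7714, December 2024.

\bibitem{journal}
S.~Liyanaarachchi, S.~Ulukus, and N.~Akar.
Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems.
arXiv:2601.22098, January 2026.

\bibitem{multistage}
S.~Liyanaarachchi, S.~Ulukus, and N.~Akar.
Multi-stage structured estimators for information freshness.
arXiv:2601.18763, January 2026.

\bibitem{inoue}
Y.~Inoue and T.~Takine.
AoI perspective on the accuracy of monitoring systems for continuous-time Markovian sources.
In \emph{IEEE Infocom Workshops}, 2019.

\bibitem{jensen}
A.~Jensen.
Markoff chains as an aid in the study of Markoff processes.
\emph{Skandinavisk Aktuarietidskrift}, 36:87--91, 1953.

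\bibitem{carr}
P.~Carr.
Randomization and the American put.
\emph{Review of Financial Studies}, 11(3):597--626, 1998.

\bibitem{asmussen}
S.~Asmussen, F.~Avram, and M.~Usabel.
Erlangian approximations for finite-horizon ruin probabilities.
\emph{ASTIN Bulletin}, 32(2):267--281, 2002.

\bibitem{norris}
J.~R. Norris.
\emph{Markov Chains}.
Cambridge University Press, 1997.

\bibitem{kingman}
J.~F.~C. Kingman.
\emph{Poisson Processes}.
Oxford University Press, 1993.

\end{thebibliography}

\end{document}
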